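# How Random Must the Threshold Be? Sharp Limits for RDD and Placebo Zones When the Threshold Is Endogenous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placebo thresholds are used to check and to select regression discontinuity specifications. Their design-based justification is that the true threshold was drawn at random, yet thresholds are set by policymakers. We let the threshold depend on the potential outcomes in an unknown way, assuming only that none of its $N$ possible positions has conditional probability above $\Gamma/N$. The design is sharp, outcomes lie in $[0,1]$ and are otherwise arbitrary, and the target is a convex average of effects on the treated. When $\Gamma$ outgrows every power of $\log N$, the minimax mean absolute error is asymptotic to $\min\{\log\Gamma/\log N,\,1/2\}$. Worst-case identification therefore decays linearly in $\log\Gamma$ and reaches the no-assumptions bound at $\Gamma=\sqrt N$. We then give a placebo-zone selection rule whose confidence intervals, for a given $\Gamma$, are valid in finite samples for all outcomes. Suppose that $\Gamma\ge\log N$ and that the untreated outcomes happen to be independent, with a mean whose smoothness $\beta$ lies between one and the order of the rule. A zone of $B$ units then yields intervals of length of order $\min\{1,(\Gamma\log\Gamma/B)^{1/2}+(\log\Gamma/N)^{\beta/(2\beta+1)}\}$. No valid nonrandomized procedure with such a zone improves on this order.

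## 1 Introduction

A sharp regression discontinuity design (RDD) compares units on the two sides of an eligibility threshold. The comparison is usually justified by continuity of the mean potential outcomes (Hahn, Todd and van der Klaauw, 2001). Uniformly valid inference needs more, namely a bound on how smooth those means are, and the data cannot supply that bound (Low, 1997; Armstrong and Kolesár, 2018). Recent procedures that estimate it have pointwise asymptotic guarantees (Ghosh, Imbens and Wager, 2025).

Applied researchers therefore also look at placebo thresholds, where the effect is known to be zero (Imbens and Lemieux, 2008). Kettlewell and Siminski (2022), henceforth KS, turn this check into a method. They run every candidate specification through a placebo zone and keep the one that performs best. They prove asymptotic optimality for a globally cubic mean, a linear treatment effect, homoskedastic errors and a uniform running variable. Their broader rationale is that the threshold can be viewed as a random draw from the support of the running variable. The permutation test of Ganong and Jäger (2018) rests on the same idea.

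The difficulty is that whoever sets a threshold usually knows something about the outcomes. Such a person may place it exactly where the untreated outcome behaves unusually. What is often credible is that their control was imprecise, much as Lee (2008) argues for individuals' control of their own scores. It is not known how much imprecision is enough, or what a clean placebo zone then proves.

This paper answers both questions without assuming continuity or restricting effect heterogeneity. Outcomes are arbitrary numbers in $[0,1]$. The threshold may depend on them in any way that makes no position more than $\Gamma$ times as likely as under a uniform draw. This is a sensitivity model in the manner of Rosenbaum (2002). It runs from a uniform threshold at $\Gamma=1$ to an unrestricted one at $\Gamma=N$.

Our first result gives the worst-case value of the design. Write $\Gamma=N^\gamma$ with $\gamma>0$ fixed, so that the outcomes may determine a share $\gamma$ of the digits of the threshold. The minimax mean absolute error for a convex average effect converges to

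$$\min\{\gamma,\ 1/2\}. \tag{1}$$

An error of $1/2$ is what the bounds of Manski (1990) deliver with no design at all. So the design has worst-case value exactly when the outcomes determine less than half of the digits. In that range the limit is attained by an estimator that has no bandwidth and does not use $\Gamma$.

Our second result shows that a placebo zone can do much better when the data are well behaved, even for $1/2\le\gamma<1$. We modify the KS rule so that the selected interval is valid in finite samples for all outcomes. We then find the shortest order of length that a valid nonrandomized procedure can attain on independent outcomes with a smooth mean, for $\Gamma\ge\log N$. The modified rule attains it. Up to a factor $\log\Gamma$, a zone of $B$ units can certify as much precision as $B/\Gamma$ observations provide, and no more.

Several earlier ideas are close to ours. Drucker (2013) and Qiao and Valiant (2019) show that a window mean of any bounded sequence can be forecast with squared error of order $1/\log N$, if the forecaster randomizes the date and the window. Liu and Qiao (2025) restrict the dates to a known set. For a uniform threshold, an absolute error of order $1/\log N$ follows easily from Hilbert's inequality, in the form used by Srinivasan and Yehudayoff (2023), and we make no claim to that case. For an endogenous threshold that argument gives $\sqrt\Gamma/\log N$, which is empty once $\Gamma$ exceeds $\log^2N$. Chen (2023, Corollary 3.2) imposes our restriction on the treatment date in synthetic control. His bound is relative to an oracle and is multiplied by $\Gamma$. The bound behind (1) is absolute, is logarithmic in $\Gamma$, and has the sharp constant.

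On inference, Cai, Low and Ma (2014) show that confidence bands can adapt to smoothness if they need only cover at most points. Our coverage argument counts errors along an arbitrary sequence, as in mistake-bound learning (Littlestone, 1988) and online conformal prediction (Gibbs and Candès, 2021). Rambachan and Roth (2023) assume that placebo violations bound the violation that matters. Here a link of that kind is derived from the assignment mechanism.

Section 2 describes the setting and the worst-case result. Section 3 gives the selection rule, and Section 4 shows that it is optimal. Section 5 discusses practice and limitations. Proofs are in the appendices.

## 2 Optimal estimation when the threshold is endogenous

### 2.1 Setting

There are $N\ge2$ units, or cells, ordered by the running variable. The ordering and any covariates are held fixed. Unit $i$ has untreated outcome $y_i\in[0,1]$ and treated outcome $y_i(1)\in[0,1]$. Write $y=(y_1,\dots,y_N)$. The threshold $C$ takes values in $\{0,\dots,N-1\}$, and units $i>C$ are treated. We observe $C$, the $y_i$ with $i\le C$, and the $y_i(1)$ with $i>C$.

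**Assumption 1.** For a given $\Gamma\in[1,N]$, $\;P(C=c\mid y)\le\Gamma/N$ for every $c$.

The outcomes may be fixed or random, and the law of $C$ is otherwise unknown.

A *procedure* uses the data to report weights $w_i\ge0$ on the treated units, summing to one, together with an estimate or an interval for

$$\tau_w=\sum_i w_i\{y_i(1)-y_i\}.$$

The only unobserved part of $\tau_w$ is $\mu_w=\sum_iw_iy_i$. Guessing $\mu_w=1/2$ gives an error of at most $1/2$. The statement $\mu_w\in[0,1]$ gives the *trivial interval*, of length one.

Let $R(N,\Gamma)$ be the minimax value of $E|\hat\tau-\tau_w|$. The infimum is over all procedures, including randomized ones. The supremum is over fixed potential outcomes and threshold laws satisfying Assumption 1.

### 2.2 The harmonic estimator

Let $H_n=\sum_{k=1}^n1/k$. At threshold $c$, the *harmonic estimator* is

$$w_i=\frac{1}{(i-c)H_{N-c}},\qquad \hat\mu=\frac12+\frac1{H_N}\sum_{1\le i<c}\frac{y_i-1/2}{c-i},\qquad \hat\tau=\sum_{i>c}w_iy_i(1)-\hat\mu. \tag{2}$$

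It gives about the same weight to each doubling of the distance from the threshold.

Logarithms are natural. Let $\mathrm{Ent}(C\mid y)$ be the conditional Shannon entropy of the threshold, and put

$$D=\log N-\mathrm{Ent}(C\mid y),\qquad \psi(x)=\frac{x+2\log(x+2)+9}{\log N}.$$

Assumption 1 implies $D\le\log\Gamma$.

**Theorem 1.**

*(a) For every joint law of the outcomes and the threshold, the harmonic estimator satisfies $E|\hat\tau-\tau_w|\le\psi(D)$. Under Assumption 1, for every $\alpha\in(0,1)$,*

$$P\big\{|\hat\tau-\tau_w|>\psi(\log(\Gamma/\alpha))\big\}\le\alpha .$$

*(b) If $N\to\infty$ and $\log\Gamma/\log\log N\to\infty$, then*

$$R(N,\Gamma)=(1+o(1))\,\min\Big\{\frac{\log\Gamma}{\log N},\ \frac12\Big\}.$$

*The lower bound holds with binary outcomes. It still holds if procedures may also put weight on untreated units.*

The upper bound rests on a count. Whatever the outcomes, the harmonic estimator errs by more than $\gamma$ at no more than $N^{1-\gamma+o(1)}$ thresholds. A policymaker can produce that much bias only by aiming at a set that small.

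For the lower bound, we split the distances from the threshold into logarithmic ranges. Control of one digit of the threshold lets an adversary alter the unobserved outcomes in one range, without changing the law of the observed data. The adversary pushes outcomes up in short ranges, or down in long ones. Each direction has half of the ranges at its disposal, so the error reaches its maximum at $\gamma=1/2$.

## 3 Model selection and inference using a placebo zone

The outcomes that make Theorem 1 sharp are irregular in many places. This suggests that a placebo zone can reveal when a better answer is safe.

### 3.1 Candidate models

A *candidate* is a rule that, at a threshold $c$, uses $y_1,\dots,y_c$ to produce weights and an interval for $\mu_w$. Candidate $j$ has *bandwidth* $h_j\ge1$ if its weights always lie on units $c+1,\dots,c+h_j$. It may be nonlinear and may use covariates. It may also be unavailable at some thresholds, for example near the ends of the sample. It *misses* at $c$ if it is available and its interval excludes $\mu_w$.

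When the true threshold is $c$, we can see whether candidate $j$ misses at each placebo threshold $t\le c-h_j$. Fix an integer $n\in[1,N]$ and tolerances $k_j\ge0$. Candidate $j$ *passes* at $c$ if it is available there and has at most $k_j$ misses among the thresholds $t\in[c-n,\,c-h_j]$.

The *placebo-zone rule* reports the shortest interval among the passing candidates and the trivial interval.

### 3.2 Coverage

**Theorem 2.** *Under Assumption 1, for all potential outcomes and any finite list of candidates fixed in advance,*

$$P(\text{some candidate both passes and misses at }C)\le\frac{2\Gamma}{n}\sum_j(h_j+k_j). \tag{3}$$

The guarantee is simultaneous. A researcher may choose among the passing candidates in any way, even after seeing the estimated effects.

To see the link with KS, enter each specification several times, with half-widths on a geometric grid and a common integer tolerance $k$. The rule then picks the specification whose $(k+1)$th largest absolute placebo estimate is smallest, after rounding up to the grid. It is their algorithm with an order statistic in place of the root mean squared error. Each entry counts in the sum in (3).

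KS also suggest, without proof, a bound of $2/\mathrm{ESS}$ on the $p$-value of an estimate outside the placebo range, where ESS is the effective number of independent placebo estimates. For one candidate with zero tolerance, (3) equals $2\Gamma/(n/h)$. This has the same form, with ESS measured in bandwidths and with a factor $\Gamma$ for endogeneity.

## 4 Optimal interval length

Call a procedure *honest* if its interval covers $\tau_w$ with probability at least $1-\alpha$ for all potential outcomes and all threshold laws satisfying Assumption 1. Say that it has a *zone of length $B$* if, at threshold $c$, the only untreated outcomes it reads are those with $c-B<i\le c$. Taking $B=N$ imposes no restriction.

We ask how short an honest interval can be on favourable data. Fix an integer $p\ge1$, a smoothness $\beta\in[1,p]$ and $L>0$. Call the data generating process (DGP) *regular* if the $y_i$ are independent with $Ey_i=F(i/N)$, where $F:[0,1]\to[0,1]$ satisfies

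$$|\Delta_u^pF(x)|\le Lu^\beta \quad\text{whenever } 0\le x<x+pu\le 1. \tag{4}$$

Here $\Delta_u^p$ is the $p$th difference with step $u$. Hölder functions of order $\beta$ satisfy (4) for some $L$. Regularity is used only to assess length, and never for coverage.

Our candidates extrapolate block means. For a bandwidth $h$, let $\bar y_l$ be the mean of $y_i$ over $c-lh<i\le c-(l-1)h$. The weights are uniform on the first $h$ treated units, so $\mu_w=\bar y_0$. The candidate is available when $ph\le c\le N-h$, and its interval is

$$\sum_{l=1}^p(-1)^{l+1}\binom pl\bar y_l\ \pm\ 2^{p+1}\sqrt{\Lambda/h}. \tag{5}$$

The case $p=1$ is a difference in means, and $p=2$ is linear extrapolation. Set

$$n=\lfloor B/2\rfloor,\quad J=\lfloor\log_2N\rfloor+1,\quad \Lambda=\log\frac{\Gamma J}{\alpha},\quad \bar h=\frac{\alpha n}{8\Gamma},\quad k=\frac{\alpha n}{4\Gamma J}.$$

Use the bandwidths $1,2,4,\dots$ that do not exceed $\bar h$, each with tolerance $k$. None of these choices involves $\beta$ or $L$. Finally, let

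$$\rho=\min\Big\{1,\ \Big(\frac{\Gamma\log\Gamma}{B}\Big)^{1/2}+\Big(\frac{\log\Gamma}{N}\Big)^{\beta/(2\beta+1)}\Big\}. \tag{6}$$

**Theorem 3.** *Fix $\alpha\in(0,1)$, $p$, $\beta\in[1,p]$ and $L$. There are constants $K,\kappa>0$ such that the following hold for all sufficiently large $N$, all $\Gamma\in[\log N,N]$ and all integers $B\in[2,N]$.*

*(a) The placebo-zone rule with candidates (5) is honest and has a zone of length $B$. For every regular DGP and every threshold law satisfying Assumption 1,*

$$P\big(\text{length}>K\rho\ \text{ and }\ p\bar h\le C\le N-\bar h\big)\le 8/J .$$

*In particular, if $C$ is uniform and independent of $y$, the length is at most $K\rho$ with probability tending to one.*

*(b) For every honest nonrandomized procedure with a zone of length $B$, there is a regular DGP under which, with $C$ uniform and independent of $y$, the length is at least $\kappa\rho$ with probability at least $1/2$.*

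The second term in (6) is the familiar nonparametric rate, up to the factor $\log\Gamma$. The first is the cost of verifying the specification.

With the full zone $B=N$ and $\Gamma=N^\gamma$, the optimal length is, up to logarithms,

$$N^{-\min\{(1-\gamma)/2,\ \beta/(2\beta+1)\}}.$$

For a twice differentiable mean, the usual rate $N^{-2/5}$ is thus available, up to logarithms and with no smoothness bound, exactly when $\gamma\le1/5$. For $1/2\le\gamma<1$, the design has no worst-case value by Theorem 1, yet honest intervals still shrink polynomially on regular data.

Part (b) also shows that distant data are necessary. A procedure that reads only about $\Gamma\log\Gamma$ untreated units cannot be both honest and uniformly short on regular DGPs.

## 5 Conclusion and practical considerations

A placebo zone can justify a specification even when the threshold was chosen with full knowledge of the outcomes, provided that the choice was imprecise. We close with three points on applying the results.

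### 5.1 How should $\Gamma$ be chosen?

It must come from knowledge of how the threshold was set. Suppose a policymaker picks a target, and budget or administrative noise then moves the threshold uniformly over $m$ positions. Then $\Gamma=N/m$, however the target was picked. If the policymaker instead picks a favourite among $g$ uniformly drawn proposals, then $\Gamma=g$ suffices. Results can be reported over a range of values.

### 5.2 How large can the bandwidth be?

KS leave the maximum bandwidth to the analyst. Theorem 2 permits a single candidate with $h\le\alpha n/(2\Gamma)$. Inequality (C2) below shows that this order cannot be improved. At the 5% level, (3) asks for a zone of $40\Gamma$ bandwidths. A zone of about five bandwidths, as in the main application of KS, is too short for this guarantee. Conclusions in such cases must also lean on assumptions about the outcomes.

### 5.3 What the results do not cover

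The estimand is a reported convex average of effects on treated units. It need not equal the limiting effect at the threshold, which may not exist here. Coverage averages over the draw of the threshold and is not conditional on it. The constants in Theorem 1(a) make it mainly a statement about identification, and those in (5) are conservative. We have not studied performance by simulation. Fuzzy and kink designs are left open.

## Appendix A: Proof of Theorem 1

### A.1 The upper bound

Let $e_c=\mu_w-\hat\mu$ be the error $\hat\tau-\tau_w$ of the harmonic estimator at threshold $c$. It depends only on $y$ and $c$. The following lemma is a discrete form of the exponential integrability of conjugate functions (Zygmund, 1959; Stein and Weiss, 1959). Its proof uses partial fractions in the manner of Boole (1857).

**Lemma.** *For all $y\in[0,1]^N$ and $\lambda\in(0,1)$,*

$$\sum_{c=0}^{N-1}N^{\lambda|e_c|}\le\frac{44N}{(1-\lambda)^2}.$$

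*Proof.* Extend $y$ to $I=\{0,\dots,2N-1\}$ by setting $y_0=1/2$ and $y_i=1$ for $i>N$. Put $\eta=(1-\lambda)/2$ and $z_i=\frac12+\lambda(y_i-\frac12)\in[\eta,1-\eta]$. Partial fractions give

$$\prod_{i\in I}\Big(1+\frac{z_i}{i-x}\Big)=1+\sum_{c\in I}\frac{A_c}{c-x},\qquad A_c=z_c\prod_{i\ne c}\Big(1+\frac{z_i}{i-c}\Big)>0 .$$

Comparing coefficients of $1/x$ at infinity yields

$$\sum_{c\in I}A_c=\sum_{i\in I}z_i\le2N. \tag{A1}$$

We next bound $A_c$ from below. Write $1+x=e^{x-\varphi(x)}$, where $\varphi(x)=x-\log(1+x)$ increases with $|x|$ on each side of zero. The factor with $i=c-1$, if present, is $1-z_i\ge\eta e^{-z_i}$. For the other factors, the sum of the $\varphi$ terms is at most

$$\sum_{k\ge1}\Big\{\varphi\Big(\frac1k\Big)+\varphi\Big(\frac{-1}{k+1}\Big)\Big\}=\sum_{k\ge1}\Big(\frac1k-\frac1{k+1}\Big)=1 .$$

Since $z_c\ge\eta$,

$$A_c\ge\eta^2\exp\Big(\sum_{i\ne c}\frac{z_i}{i-c}-1\Big). \tag{A2}$$

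Fix $c\le N-1$. The padding by ones gives

$$\sum_{k=1}^N\frac{y_{c+k}}k=H_{N-c}\,\mu_w+H_N-H_{N-c}\ge H_N\mu_w .$$

Hence

$$\sum_{i>c}\frac{z_i}{i-c}\ge\frac{H_N}2+\lambda H_N\Big(\mu_w-\frac12\Big),\qquad \sum_{i<c}\frac{z_i}{c-i}=\frac{H_c}2+\lambda H_N\Big(\hat\mu-\frac12\Big).$$

The sum in (A2) is therefore at least $\lambda H_Ne_c$. By (A1),

$$\sum_{c=0}^{N-1}\exp(\lambda H_Ne_c)\le\frac{8eN}{(1-\lambda)^2}.$$

Replacing the original $y$ by $1-y$ reverses the sign of every $e_c$. Add the two bounds, and use $16e<44$ and $H_N\ge\log N$. ∎

We pass from the lemma to the risk by the entropy inequality that Russo and Zou (2016) use for selection bias. For a probability vector $\nu$ and real numbers $a_c$, Jensen's inequality gives $\sum_c\nu_ca_c\le\log\sum_ce^{a_c}-\mathrm{Ent}(\nu)$. Apply this conditionally on $y$ with $a_c=\lambda|e_c|\log N$, and average over $y$:

$$\lambda\,\log N\;E|e_C|\le D+\log44-2\log(1-\lambda).$$

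Take $\lambda=(D+1)/(D+2)$. The right side becomes $G(D)=D+2\log(D+2)+\log44$. Since $G(0)<5.18$ and $G'\le2$, we have $G(D)\le5.18(D+1)$. Therefore

$$G(D)/\lambda=G(D)+G(D)/(D+1)\le\psi(D)\log N, \tag{A3}$$

which proves the first claim in (a).

For the second claim, let $x=\log(\Gamma/\alpha)$ and $\lambda=(x+1)/(x+2)$. Assumption 1, the lemma and (A3) with $x$ in place of $D$ give

$$P(|e_C|>\psi(x))\le44\,\Gamma(x+2)^2N^{-\lambda\psi(x)}\le\Gamma e^{-x}=\alpha .$$

Part (a) and the guess $\mu_w=1/2$ give the upper bound in (b).

### A.2 The lower bound

The risk is nondecreasing in $\Gamma$, so we may assume $\gamma=\log\Gamma/\log N\le1/2$. We allow weights on all units. We may also assume $\hat\tau\in[-1,1]$, so that errors are at most 2. Fix an integer $k\ge2$, and set

$$q=\Big\lceil\frac{k+1}{2\gamma}\Big\rceil,\qquad b=\lceil N^{1/(2q)}\rceil,\qquad \varepsilon=\frac1{8q^2}.$$

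Then $q>k$, $\;2q\le(k+2)/\gamma$ and $b\le2\Gamma^{1/(k+1)}$.

**Step 1: a reference law.** Take an ordered tree in which every internal node has $b$ children, the leaves have height 0 and the root has height $2q$. The units are the first $N$ leaves.

Under the law $P_*$ the following variables are independent. Each internal node $v$ has a *pivot*, uniform among its children, and two switches $s_v^0,s_v^1$. Each node of height $q$ has two further switches $t_v^0,t_v^1$. Every switch equals 1 with probability $\varepsilon$, and 0 otherwise.

Node $v$ *0-marks* a leaf if $s_v^0=1$ and the leaf is, or descends from, a child to the right of the pivot. It *1-marks* a leaf if $s_v^1=1$ and the leaf is, or descends from, a child to the left of the pivot. A node of height 1 with $s_v^1=1$ also 1-marks its pivot. For $d\in\{0,1\}$, define $x_i^d$ by the first of these cases that applies:

1. $x_i^d=1$ if $i$ is $d$-marked by a node of height at most $q$.
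2. $x_i^d=0$ if $i$ is $d$-marked by a higher node, or if $t^d=1$ at its ancestor of height $q$.
3. $x_i^d=1$ otherwise.

The potential outcomes are $y_i=x_i^0$ and $y_i(1)=1-x_i^1$. The effect on unit $i$ is $1-x_i^0-x_i^1$.

**Step 2: planting a threshold.** Draw $C$ uniformly from $\{1,\dots,N-1\}$, and an independent fair sign $\sigma$. Let $S$ be a uniformly chosen $k$-element subset of $\{1,\dots,q\}$ if $\sigma=1$, and of $\{q+1,\dots,2q\}$ if $\sigma=-1$.

Call the ancestors of leaf $C$ the *path*. At path nodes with height in $S$, set both $s$-switches to 1 and point the pivot towards $C$. At the other path nodes, set both $s$-switches to 0. At the path node of height $q$, set both $t$-switches to 1. Draw everything else as under $P_*$. Call the resulting joint law $P$.

Given $(C,\sigma,S)$, we have conditioned $P_*$ on an event of probability at least

$$b^{-k}\varepsilon^{2k+2}(1-\varepsilon)^{4q}\ge 1/M,\qquad\text{where } M=2b^k\varepsilon^{-2k-2}.$$

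So for every array $o$ of potential outcomes and every $c$,

$$P(o\mid C=c)\le M\,P_*(o). \tag{A4}$$

**Step 3: every unobserved outcome is correlated with $\sigma$.** The data are $C$, the $x_i^0$ with $i\le C$, and the $x_i^1$ with $i>C$. We include any random seed of the procedure in the data. Path nodes 0-mark only leaves $i>C$ and 1-mark only leaves $i\le C$. Hence the data are independent of $(\sigma,S)$.

Fix a unit $i$, and let $x_i^d$ be its unobserved variable. Let $j$ be the height of the lowest path node above $i$. That node $d$-marks $i$ exactly when $j\in S$, and no other path node marks $i$.

Each ancestor of $i$ that is off the path has all of its leaves on the same side of $C$ as $i$. Its switches with superscript $d$ therefore do not affect the data. There are at most $2q$ such switches. Given the data, they are all zero with probability at least $1-2q\varepsilon$. In that event $x_i^d$ equals

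$$x^*=\begin{cases}\mathbf 1\{j\in S\},& j\le q,\\ 1-\mathbf 1\{j\in S\},& j>q.\end{cases}$$

In both cases $E[\sigma x^*\mid\text{data}]=k/(2q)$. Thus

$$E[\sigma x_i^d\mid\text{data}]\ge\frac k{2q}-2q\varepsilon\quad\text{for every unit } i .$$

The estimate, the weights and the observed outcomes are functions of the data, and $E[\sigma\mid\text{data}]=0$. Since the weights are convex,

$$E|\hat\tau-\tau_w|\ge E[\sigma(\hat\tau-\tau_w)]\ge\frac k{2q}-2q\varepsilon. \tag{A5}$$

**Step 4: fixing the outcomes.** Call $o$ *typical* if $P(o)\ge\varepsilon P_*(o)$. The other arrays have total $P$-probability at most $\varepsilon$, so they contribute at most $2\varepsilon$ to the risk. By (A5), some typical $o$ of positive probability satisfies

$$E\big[\,|\hat\tau-\tau_w|\;\big|\;o\,\big]\ge\frac k{2q}-4q\varepsilon=\frac{k-1}{2q}\ge\frac{k-1}{k+2}\,\gamma .$$

By (A4) and Bayes' rule, for a constant $K_k$ depending only on $k$,

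$$N\,P(C=c\mid o)\le 2M/\varepsilon\le K_k\,\Gamma^{k/(k+1)}q^{4k+6}.$$

Here $q=O(\log N)$, while $\Gamma$ outgrows every power of $\log N$. The right side is therefore at most $\Gamma$ for large $N$, whatever the procedure. So the fixed outcomes $o$ and the threshold law $P(\cdot\mid o)$ satisfy Assumption 1. It follows that $\liminf R(N,\Gamma)/\gamma\ge(k-1)/(k+2)$. Let $k\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Fix $y$ and a candidate $j$. Call a threshold *bad* if the candidate both passes and misses there. Split the thresholds into $\lceil N/n\rceil\le2N/n$ runs of at most $n$ consecutive values.

Suppose a run contains a bad threshold, and let $c$ be its last one. Since the candidate passes at $c$, the run has at most $k_j$ misses at or below $c-h_j$. It has at most $h_j$ thresholds in $(c-h_j,c]$. So it has at most $h_j+k_j$ bad thresholds.

Summing over runs and candidates, at most $(2N/n)\sum_j(h_j+k_j)$ thresholds are bad for some candidate. Given $y$, each has probability at most $\Gamma/N$. ∎

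## Appendix C: Proof of Theorem 3

Constants may depend on $\alpha,p,\beta$ and $L$. Since $\Gamma\ge\log N$, we may take $\Gamma$ to be as large as needed, and $\Lambda$ is of order $\log\Gamma$.

### C.1 The upper bound

The candidates satisfy $\sum_j(h_j+k_j)\le2\bar h+Jk=\alpha n/(2\Gamma)$, so the rule is honest by Theorem 2. It reads only untreated units within $n+p\bar h\le B$ of the threshold.

If $\bar h<1$, then $\rho$ is bounded below by a constant and the trivial interval suffices. Otherwise let $h_0$ solve $L(h_0/N)^\beta=\sqrt{\Lambda/h_0}$, and let $h$ be the largest power of two not exceeding $\min\{\bar h,h_0\}$. The interval (5) for this $h$ has length of order

$$\sqrt{\Lambda/\bar h}+(\Lambda/N)^{\beta/(2\beta+1)}.$$

So the reported length is at most $K\rho$ whenever this candidate passes.

Its prediction error is $\sum_{l=0}^p(-1)^l\binom pl\bar y_l$. By (4), the mean of this error is at most $L(h/N)^\beta\le\sqrt{\Lambda/h}$ in absolute value. The squares of its coefficients on the $y_i$ sum to at most $4^p/h$. By Hoeffding's inequality, the candidate misses at any given threshold with probability at most $2e^{-2\Lambda}$.

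By Markov's inequality, it fails to pass at a given $c\in[p\bar h,N-\bar h]$ with probability at most

$$2ne^{-2\Lambda}/k=8\alpha/(\Gamma J).$$

This event depends only on $y$. Multiplying by $\Gamma/N$ and summing over $c$ gives the bound $8/J$. A uniform threshold lies outside $[p\bar h,N-\bar h]$ with probability $O(1/\Gamma)$. This proves (a).

### C.2 The lower bound from the length of the zone

For the rest of the proof, set every treated outcome to zero. An interval for $\tau_w$ is then an interval for $\mu_w$ of the same length. An honest nonrandomized procedure satisfies

$$\#\{c:\text{it misses at }c\}\le\alpha N/\Gamma\quad\text{for every }y. \tag{C1}$$

Otherwise, a threshold law that loads as much probability on the misses as Assumption 1 allows would violate honesty.

Let the $y_i$ be independent fair coin flips, which is a regular DGP, and let $C$ be uniform and independent of them. For an integer $h\in[1,B]$, call a report at $c$ *far* if more than half of its weight lies beyond unit $c+h$. Call it *near* otherwise.

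**Far reports are rarely short.** Let $\pi$ be the probability that the report is far and has length at most $1/4$. We claim that

$$\pi\le\frac{48\,\alpha B}{h\,\Gamma}. \tag{C2}$$

Split the thresholds into runs of $h$ consecutive values, the last possibly shorter. The *window* of a run is the union of the zones $(c-B,c]$ over its thresholds. Each unit lies in at most $B/h+2\le3B/h$ windows.

Activate each run with probability $\varepsilon=h/(12B)$, independently of the other runs and of $y$. For $d\in\{0,1\}$, let $y^d$ equal $y$ on the active windows and $d$ elsewhere. At a threshold in an active run, the procedure gives the same report on $y$, $y^0$ and $y^1$.

Fix $y$ and a threshold $c$ whose report is far and has length at most $1/4$. Condition on its run being active. A unit beyond $c+h$ lies outside that run's window, and lies in some other active window with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the weight beyond $c+h$ lies outside all active windows. The values of $\mu_w$ under $y^0$ and $y^1$ then differ by more than $1/4$, so the report misses one of them.

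The expected total number of misses on $y^0$ and $y^1$ is therefore at least $\varepsilon\pi N/2$. By (C1) it is at most $2\alpha N/\Gamma$. This proves (C2).

Now take

$$h=\lfloor192B/\Gamma\rfloor+1,\qquad g=\min\{h,\lfloor(\log\Gamma)/3\rfloor\},\qquad \delta=\tfrac18\sqrt{g/(2h)} .$$

Then $h\le B$ and $\delta<1/4$, and (C2) gives $\pi\le1/4$.

**Near reports are rarely short.** We use the grouping argument of Montgomery-Smith (1990). Condition on $C=c$ and on $y_1,\dots,y_c$, and suppose the report is near. The signs $\xi_i=2y_i-1$, $i>c$, remain independent and fair.

Divide the units in $(c,c+h]$ into $g$ groups of size at most $2h/g$. Consider a group with total weight $W$, and let $Z$ be the sum of $w_i\xi_i$ over it. Then $EZ^2\ge W^2g/(2h)$ and $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality gives $P(Z^2\ge EZ^2/4)\ge3/16$. By symmetry,

$$P\Big\{Z\ge\tfrac12W\sqrt{g/(2h)}\Big\}\ge\frac3{32}.$$

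The groups carry at least half of the weight. The sum of $w_i\xi_i$ over the remaining units is nonnegative with probability at least $1/2$. Since $\mu_w-\frac12=\frac12\sum_iw_i\xi_i$, independence gives

$$P\big(\mu_w\ge\tfrac12+\delta\big)\ge\tfrac12(3/32)^g\ge\tfrac12\Gamma^{-4/5}.$$

The same bound holds for $\mu_w\le\frac12-\delta$. An interval of length at most $\delta$ excludes one of these two tails.

By (C1), the overall probability of a miss is at most $1/\Gamma$. So the probability of a near report of length at most $\delta$ is at most $2\Gamma^{-1/5}\le1/4$.

Combining the two cases, the length exceeds $\delta$ with probability at least $1/2$. Because $h\le193\max\{1,B/\Gamma\}$, the number $\delta$ is at least a constant multiple of $\min\{1,\sqrt{\Gamma\log\Gamma/B}\}$.

### C.3 The lower bound from smoothness

Let $\Psi$ be a smooth nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a small constant $a\le1/12$, redefine

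$$h=\big\lfloor(N^{2\beta}\log\Gamma)^{1/(2\beta+1)}\big\rfloor,\qquad \delta=a(h/N)^\beta .$$

Then $h\le N$ and $h\delta^2\le a^2\log\Gamma$. For a vector of signs $s$, put

$$F_s(x)=\frac12+\delta\sum_{j=-1}^{\lfloor N/h\rfloor}s_j\Psi(Nx/h-j).$$

Since $\beta\ge1$, we have $|F_s-\frac12|\le3\delta N/h\le1/4$. The derivatives of the summands are nonzero on disjoint intervals. Bounding the first and $p$th derivatives, and using $1\le\beta\le p$,

$$|\Delta_u^pF_s|\le K'\delta\min\{Nu/h,(Nu/h)^p\}\le K'a\,u^\beta$$

for a constant $K'$. So (4) holds if $a$ is small. Let the $y_i$ be independent Bernoulli variables with means $F_s(i/N)$.

Fix $c$, and obtain $s'$ from $s$ by flipping the sign with index $\lfloor c/h\rfloor-1$. This shifts the mean of every unit $i>c$ by the same amount, $\pm2\delta$. It changes fewer than $2h$ of the means with $i\le c$, each by at most $2\delta$. Let $Q$ and $Q'$ be the laws of $(y_1,\dots,y_c)$ under $s$ and $s'$. Then

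$$\sum\frac{Q^2}{Q'}\le\Big(1+\frac{16}{3}(2\delta)^2\Big)^{2h}\le\exp(43h\delta^2)\le\sqrt\Gamma .$$

Let $A$ be the event that the interval at $c$ is shorter than $2\delta$. By the Cauchy–Schwarz inequality,

$$Q(A)^2\le\sum_A\min(Q,Q')\cdot\sum\frac{Q^2}{\min(Q,Q')}\le2\sqrt\Gamma\,\sum_A\min(Q,Q'). \tag{C3}$$

Given $y_1,\dots,y_c$, let $Z$ be $\mu_w$ minus its mean, under either DGP. Bernoulli variables with means in $[1/4,3/4]$ have kurtosis below 3, so $EZ^4\le3(EZ^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

$$P(Z\ge0)\ge\frac{(E|Z|)^2}{4EZ^2}\ge\frac{(EZ^2)^2}{4EZ^4}\ge\frac1{12},$$

and likewise $P(Z\le0)\ge1/12$.

The two means of $\mu_w$ differ by $2\delta$. On $A$, the interval therefore excludes either every value up to the lower mean or every value from the upper mean onward. So the two conditional probabilities of a miss sum to at least $1/12$. By (C3), the two unconditional probabilities sum to at least $Q(A)^2/(24\sqrt\Gamma)$.

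Average over uniform $s$ and $c$, noting that $s'$ is also uniform. By (C1), the average of $Q(A)^2$ is at most $48/\sqrt\Gamma$. The average of $Q(A)$ is therefore at most $1/2$ for large $N$. Hence, for some $s$, the length at a uniform threshold is at least $2\delta$ with probability at least $1/2$. This $\delta$ is of order $(\log\Gamma/N)^{\beta/(2\beta+1)}$.

Using whichever of Sections C.2 and C.3 gives the larger bound proves (b). ∎
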